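# SQUARE THE FUNCTIONAL, SKIP THE PRODUCT: CALIBRATING A NOISY BRACKET FROM ONE RANK-ONE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of matrix multiplication must be reconstructed to recover the defining representation of $\mathfrak{sl}_q$ from a noisy bracket? We show that multiplication by one idempotent is enough. The top eigenvector of the anchor's adjoint is a rank-one matrix, and three short matrix identities turn it into the representation. This gives an elementary proof of the calibration theorem in *Invent the Questions, Compile the Consequences*, including its norm caps, finite-precision guarantee and catalogue clause. The proof needs no invariant theory, Casimir spectrum or Lie algebra cohomology. It gives a smaller error constant and tolerates at least as much noise.

## 1 INTRODUCTION

A table of commutators determines $\mathfrak{sl}_q$ only as an abstract Lie algebra. Calibration asks for the $q\times q$ matrices behind the table. The central result of Anonymous (2026, Theorem 4.2), called *the source* below, computes them stably from a noisy table and an anchor with separated real eigenvalues.

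The source first rebuilds the whole associative product. It finds an invariant cubic tensor, proves its uniqueness, and bounds its sensitivity through the highest weights of a compact real form. It then normalizes the cubic and extracts a left ideal from a $q$-fold eigenvalue cluster. To choose among several anchors, it proves quantitative rigidity using a cochain homotopy and a Newton iteration.

Our observation is that a single linear functional can replace the cubic. If $e$ is traceless of rank one, then the *square* of $x\mapsto\operatorname{tr}((ey+ye)x)$ has a closed formula in the bracket. Its square root yields the idempotent $ey$, and compressing the adjoint action by that idempotent yields the representation. Closeness to rank one can be tested directly, so catalogue selection needs no rigidity theorem.

The resulting algorithm differs from the source's and satisfies every guarantee of its theorem under the same hypotheses. The only perturbation results used are the inequalities of Weyl and Bauer–Fike.

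## 2 RELATED WORK

**Calibration from noisy tables.** The source contains the only earlier proof of this theorem that we know. From it we take the problem, the measured Killing form, the final compression followed by trace removal, and the idea of ranking candidates by a residual. Our residual is a different one. Deng & Reid (2024) approach inexact isomorphism through polynomial systems.

**Exact recognition.** With exact data, an isomorphism to $\mathfrak{sl}_q$ can be built from a split Cartan subalgebra, or from a minimal left ideal of an associated matrix algebra (de Graaf et al., 2006; Ivanyos et al., 2012). The subspace used below is the trace-free image of such an ideal.

**Rank-one elements and traces.** Traceless rank-one matrices are the extremal elements of $\mathfrak{sl}_q$ (Cohen et al., 2001, Proposition 3.3). Lemma A.4 is a quantitative version of that characterization. The trace of four adjoints is a familiar colour identity (Haber, 2021, Section 4), and our formula for multiplication by an idempotent is an instance of the Peirce decomposition. Both are reproved here. What we add is the square identity (4) and the stable construction built on it.

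## 3 INPUT AND CALIBRATION OBJECTIVE

Let $q\ge2$, $n=q^2-1$ and $\mathfrak g=\mathfrak{sl}_q(\mathbb R)$, with Frobenius norm $\|\cdot\|$. Write $\operatorname{tf}X=X-\operatorname{tr}(X)I/q$. Let $W=\mathbb R^n$ have Euclidean norm $|\cdot|$.

An unknown linear bijection $S:W\to\mathfrak g$ satisfies $\|S\|_{\rm op},\|S^{-1}\|_{\rm op}\le K$, where $K\ge1$. It defines $\mu=S^{-1}[S\cdot,S\cdot]$. We observe a bilinear table with $\|\widehat\mu-\mu\|_F\le\eta$. The table need not satisfy any identity.

A vector $\widehat h$ is a *valid anchor* if there is an $h$ with $|\widehat h-h|\le\eta$, $|h|\le H$ and
$$Sh=V\operatorname{diag}(\theta_i)V^{-1},\qquad \operatorname{cond}V\le\chi .$$
Here $H\ge1$, and the $\theta_i$ are real and at least $\gamma>0$ apart. The objective is to recover $S$ up to $\operatorname{Aut}(\mathfrak g)$ from $\widehat\mu$ and $\widehat h$.

## 4 FROM ONE EIGENVECTOR TO THE REPRESENTATION

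Set
$$a_*=10K^6\quad(q=2),\qquad a_*=5\cdot10^4\sqrt q\,K^{23}\chi^2(H+1)/\gamma\quad(q\ge3).$$

**Theorem 4.1 (Calibration).**

1. *Given a valid anchor and $0<\eta\le(4K^3a_*)^{-1}$, a deterministic construction returns a linear map $\widehat\rho:W\to\mathfrak g$ with*
$$\inf_{\alpha\in\operatorname{Aut}(\mathfrak g)}\|\widehat\rho-\alpha S\|_{\rm op}\le a_*\eta,\qquad \|\widehat\rho\|_{\rm op},\|\widehat\rho^{-1}\|_{\rm op}\le2K^3. \tag{1}$$
*It uses no initial guess and does not restore the Jacobi identity.*
2. *Given a finite catalogue with a valid anchor at an unknown index, the same holds with $20qK^8a_*$ in place of $a_*$. The other entries may be arbitrary.*
3. *For rational input, either output can be computed to accuracy $\varepsilon_{\rm num}\le(4K^3)^{-1}$. The error then grows by $\varepsilon_{\rm num}$ and the caps become $4K^3$. The bit cost is polynomial in $q,K,H,\chi,\gamma^{-1}$, the input length and the logarithms of the inverse tolerances.*

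These bounds and thresholds imply those of the source's Theorem 4.2 and Corollary A.6 (Appendix A.5). We describe the construction for $q\ge3$. For $q=2$, the Killing form and an orientation suffice (Appendix A.4).

**Measure two traces.** Put $\widehat A_x=\widehat\mu(x,\cdot)$. Abbreviating $\widehat B(x_i,x_j)$ to $\widehat B_{ij}$, define
$$\begin{aligned}
2q\,\widehat B(x_1,x_2)&=\operatorname{tr}(\widehat A_{x_1}\widehat A_{x_2}),\\
q\,\widehat Q(x_1,x_2,x_3,x_4)&=\operatorname{tr}(\widehat A_{x_1}\widehat A_{x_2}\widehat A_{x_3}\widehat A_{x_4})-2(\widehat B_{12}\widehat B_{34}+\widehat B_{13}\widehat B_{24}+\widehat B_{14}\widehat B_{23}).
\end{aligned} \tag{2}$$

**Find a rank-one matrix.** Let $\widehat\lambda$ be the largest real part of an eigenvalue of $\widehat A_{\widehat h}$. Let $\widehat e$ be a unit smallest right singular vector of $\widehat A_{\widehat h}-\widehat\lambda I$. For a valid anchor, this is simply the top eigenvector. Let $y$ be the shortest vector with $\widehat B(\widehat e,y)=1$.

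**Take one square root.** Define an operator $\widehat Z$, a functional $\widehat\ell_-$ and a symmetric form $\widehat G$ by
$$\widehat B(\widehat Zx,w)=\widehat Q(\widehat e,y,x,w),\qquad \widehat\ell_-(x)=\widehat B(\widehat\mu(\widehat e,y),x), \tag{3}$$
$$(1-2/q)\,\widehat G(x,x)=2\widehat B(\widehat Zx,\widehat Zx)-\widehat\ell_-(x)^2. \tag{4}$$
Let $\nu$ be the top eigenvalue of $\widehat G$, with unit eigenvector $v$ of either sign. Put
$$\widehat\ell_+=\sqrt\nu\,v^\top,\qquad \widehat f=\tfrac12(\widehat\ell_++\widehat\ell_-),$$
and solve $\widehat B(\widehat p,\cdot)=\widehat f$ for $\widehat p$.

**Compress the adjoint action.** Form the operator $\widehat P$ below, let $\widehat U$ hold its $q$ leading left singular vectors, and output $\widehat\rho$:
$$\widehat Px=\tfrac12(\widehat A_{\widehat p}^2-\widehat A_{\widehat p})x+\widehat f(x)\widehat p,\qquad \widehat\rho(x)=\operatorname{tf}(\widehat U^\top\widehat P\widehat A_x\widehat U). \tag{5}$$

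**Why the output is a representation.** Take exact data, drop the hats, and identify $W$ with $\mathfrak g$. The largest difference $\theta_i-\theta_j$ occurs once, and its eigenvector $e$ has rank one. Hence $p=ey$ and $p'=ye$ are rank-one idempotents with $p'p=0$.

The bracket gives $\ell_-(x)=\operatorname{tr}((p-p')x)$. Because $p'p=0$, formula (4) gives the square of $\ell_+(x)=\operatorname{tr}((p+p')x)$. Averaging the two functionals isolates $p$, and (5) becomes $Px=\operatorname{tf}(xp)$. On the $q$-dimensional range of $P$, the operator $PA_x$ is left multiplication by $x$ minus a scalar, which $\operatorname{tf}$ removes. The opposite square root gives the dual representation.

**Why noise is harmless.** The construction has a fixed number of steps. Each is a multilinear expression, a well-conditioned linear solve, or a spectral selection. The three selections have visible gaps: $A_h$ has top gap at least $\gamma$, $G$ has rank one, and $P$ has rank $q$.

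## 5 COST, DISCUSSION AND LIMITATIONS

All spectral problems are $n\times n$, and a single anchor requires a constant number of them. The remaining work is $O(n)$ matrix products and $O(n^2)$ traces of products of two matrices. This takes $O(n^4)$ arithmetic and $O(n^3)$ storage. The source's stated dense bounds are $O(n^{10})$ and $O(n^7)$.

The constants are conservative, and we track them only to compare the two theorems. For $q\ge3$ an anchor is still required. We do not treat the source's separate one-mode extension (its Theorem A.8), or its acquisition and reset results.

## AI USE AND REPRODUCIBILITY STATEMENT

A language model derived and wrote this paper. No experiments or machine verification were performed. Appendix A contains the proofs.

## PROOF GUIDE

Section A.1 proves the exact identities. Section A.2 shows that any nearly rank-one $\widehat e$ gives a calibration, and Section A.3 obtains one from an anchor or a catalogue. Section A.4 treats $q=2$. Section A.5 covers rounding and compares constants.

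## A CALIBRATION FROM A RANK-ONE MATRIX

Identify $W$ with $\mathfrak g$ through $S$. The space now has two norms, $|\cdot|$ and $\|\cdot\|$, and we use the same symbols for the norms they induce on linear and multilinear maps. They differ by a factor of at most $K$ on vectors and functionals, and at most $K^2$ on operators and bilinear forms. Put
$$A_x=[x,\cdot],\qquad B(x,w)=\operatorname{tr}(xw),\qquad Q(x_1,\dots,x_4)=\operatorname{tr}(x_1x_2x_3x_4+x_4x_3x_2x_1).$$

We use two standard facts.

- **Weyl.** A perturbation $\Delta$ moves each singular value by at most its operator norm. The same holds for eigenvalues of symmetric matrices.
- **Bauer & Fike (1960).** If $X^{-1}AX$ is symmetric, every eigenvalue of $A+\Delta$ lies within $\operatorname{cond}(X)\|\Delta\|$ of an eigenvalue of $A$.

### A.1 Three exact identities

**Lemma A.1.** *Let $e,y\in\mathfrak g$, with $e$ of rank one and $\operatorname{tr}(ey)=1$. Set*
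$$p=ey,\quad p'=ye,\quad f(x)=\operatorname{tr}(px),\quad f'(x)=\operatorname{tr}(p'x),\quad \ell_\pm=f\pm f'.$$
*Write $p=s\psi^\top$ with $\|\psi\|=1$, and put $\iota u=\operatorname{tf}(u\psi^\top)$ for $u\in\mathbb R^q$.*

*(a) Equations (2) hold without hats.*

*(b) Equations (3) and (4) hold without hats for $Zx=\operatorname{tf}(px+xp')$ and $G(x,x)=\ell_+(x)^2$. Moreover $\|\ell_+\|^2\ge2-4/q$.*

*(c) The operator $Px=\operatorname{tf}(xp)=\iota(xs)$ satisfies*
$$Px=\tfrac12(A_p^2-A_p)x+f(x)\operatorname{tf}p,\qquad PA_x\iota=\iota\,(x-f(x)I). \tag{6}$$

*Proof.* (a) Each $A_x$ maps all matrices into $\mathfrak g$, so we may take traces on the full matrix space. There the map $X\mapsto aXb$ has trace $\operatorname{tr}a\operatorname{tr}b$. Expand each $A_x$ as left minus right multiplication. Terms with exactly one factor on some side vanish. With two adjoints, $2qB$ remains. With four, the two one-sided terms give $qQ$, and the six balanced terms give each pairing twice.

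(b) Equations (3) follow from cyclicity of the trace. Both $p$ and $p'$ have rank one and trace one. Thus they are idempotent, with $pxp=f(x)p$ and $p'xp'=f'(x)p'$. Since $e^2=0$, we have $p'p=0$, so the cross term $\operatorname{tr}(px^2p')$ vanishes. Therefore
$$B(Zx,Zx)=f(x)^2+f'(x)^2-\ell_+(x)^2/q .$$
Now use $2(f^2+f'^2)=\ell_+^2+\ell_-^2$ to obtain (4). For $z=\operatorname{tf}(p+p')$ we have $\|\ell_+\|^2=\|z\|^2\ge\operatorname{tr}z^2=2-4/q$.

(c) The first formula follows from $\frac12(A_p^2-A_p)x=xp-pxp$. The second follows from $[x,u\psi^\top]s=xu-f(x)u$, since $\psi^\top s=1$. □

### A.2 Propagating the error

For $q\ge3$, put $\delta_0=(2\cdot10^5\sqrt q\,K^{22})^{-1}$.

**Proposition A.2 (Nearly rank one suffices).** *Let $q\ge3$ and $K^3\eta\le\delta\le\delta_0$. Suppose $\|\widehat e-e_0\|\le2\delta\|\widehat e\|$ for some rank-one $e_0\in\mathfrak g$. Started from $\widehat e$, the construction returns a map within $5\cdot10^4\sqrt q\,K^{19}\delta$ of some $\alpha S$, and the caps in (1) hold.*

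*Proof.* Throughout, $K^{22}\delta<3\cdot10^{-6}$, and constants are rounded up to absorb higher-order terms. Rescaling $\widehat e$ rescales $y$ inversely and leaves (3) unchanged. We therefore assume $\|\widehat e\|=1$.

*Traces.* For $\|x\|=1$, with Hilbert–Schmidt norms taken relative to $\|\cdot\|$,
$$\|\widehat A_x-A_x\|_{\rm HS}\le\delta,\qquad \|A_x\|\le2,\qquad \|A_x\|_{\rm HS}^2=\operatorname{tr}(A_{x^\top}A_x)=2q .$$
Replace the factors in (2) one at a time, bounding two factors of each trace in Hilbert–Schmidt norm. This gives
$$\|\widehat B-B\|\le\frac{2\sqrt{2q}\,\delta+\delta^2}{2q}\le\delta, \tag{7}$$
$$\|\widehat Q-Q\|\le\frac{4\delta(\sqrt{2q}+\delta)(2+\delta)^2+6\delta(2+\delta)}{q}\le18\delta .$$
Since $\|B(z,\cdot)\|=\|z\|$, the solutions of $B(z,\cdot)=g$ and $\widehat B(\widehat z,\cdot)=\widehat g$ satisfy
$$(1-\delta)\|\widehat z-z\|\le\|\widehat g-g\|+\delta\|z\|. \tag{8}$$

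*The square.* Comparing $y$ with $\widehat e^{\,\top}/\widehat B(\widehat e,\widehat e^{\,\top})$, where $\widehat e^{\,\top}$ is the transposed $q\times q$ matrix, gives $\|y\|\le K^2/(1-\delta)$. Also $|B(e_0,y)-1|\le3\delta\|y\|$. Hence $e=e_0/B(e_0,y)$ satisfies
$$\|e-\widehat e\|\le5.1K^2\delta,\qquad \|e\|\|y\|\le1.01K^2 .$$
Apply Lemma A.1 to $(e,y)$. We have $\|Q\|\le2$ and $\|Z\|,\|\ell_-\|\le2.02K^2$. Equations (3), (4), (7) and (8) then give the following bounds.

| Error | Sum of first-order coefficients | Bound |
|---|---|---|
| $\lVert\widehat Z-Z\rVert$ | $18+2(5.1)+2.02$ | $31K^4\delta$ |
| $\lVert\widehat\ell_--\ell_-\rVert$ | $1+2(5.1)+2.02$ | $14K^4\delta$ |
| $\lVert\widehat G-G\rVert$ | $3\,[4(2.02)(31)+2(2.02)^2+2(2.02)(14)]$ | $1000K^6\delta$ |

*Its root.* Replacing $S$ by $x\mapsto-(Sx)^\top$ composes $S$ with an isometric automorphism. It negates $\ell_+$ and fixes $B,Q,Z,\ell_-,G$. We may therefore assume $t:=\ell_+(v)\ge0$.

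Put $\xi=1000K^8\delta$, so that $|\widehat G-G|\le\xi$. Since $|\ell_+|^2\ge2/(3K^2)$, Weyl's inequality gives
$$t^2\ge\nu-\xi\ge|\ell_+|^2-2\xi\ge(0.8/K)^2 .$$
The eigenvector equation gives $|(\nu/t)v^\top-\ell_+|\le\xi/t$. The convex function $c\mapsto|cv^\top-\ell_+|$ is smallest at $c=t$, and $\sqrt\nu$ lies between $t$ and $\nu/t$. Thus $|\widehat\ell_+-\ell_+|\le\xi/t$, and so $\|\widehat\ell_+-\ell_+\|\le1250K^{10}\delta$. By (8),
$$\|\widehat f-f\|,\ \|\widehat p-\operatorname{tf}p\|\le d:=700K^{10}\delta .$$
Let $m=\|p\|=\|s\|$, so $1\le m\le1.01K^2$. Then $\|\widehat A_{\widehat p}-A_p\|\le2.01d$. Comparing (5) with (6),
$$\|\widehat P-P\|\le4.02md+1.01d+2md+4d^2\le5000K^{10}m\delta. \tag{9}$$

*The range.* For $u\in\mathbb R^q$ we have $\|\iota u\|^2=\|u\|^2-(\psi^\top u)^2/q$. So the singular values of $\iota$ lie in $[\sqrt{2/3},1]$. The adjoint of $x\mapsto xs$ is $u\mapsto\operatorname{tf}(us^\top)$, whose singular values likewise lie in $[\sqrt{2/3}\,m,m]$. Hence $P$ has rank $q$, with nonzero singular values in $[2m/3,m]$.

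In the norm $|\cdot|$, (9) and Weyl's inequality give $\sigma_q(\widehat P)\ge5m/(8K^2)$. Write the leading singular triples as $\widehat PY=\widehat U\Sigma$, and set $U=PY\Sigma^{-1}$. Then
$$|U-\widehat U|\le\tau:=8000K^{14}\delta\le0.024 .$$
The columns of $U$ lie in the range of $\iota$, so $U=\iota T$ for a $q\times q$ matrix $T$. It satisfies
$$\operatorname{cond}T\le\sqrt{3/2}\;\frac{1+\tau}{1-\tau}\,K^2\le1.3K^2 .$$
Thus $\rho(x)=T^{-1}xT$ has the form $\alpha S$, and $\|\rho\|_{\rm op},\|\rho^{-1}\|_{\rm op}\le1.3K^3$.

*The output.* Let $|x|\le1$ and $N=\rho(x)-f(x)I$. By (6), $PA_xU=UN$. Hence
$$\widehat U^\top\widehat P\widehat A_x\widehat U-N=\widehat U^\top\big[(\widehat P\widehat A_x-PA_x)\widehat U+PA_x(\widehat U-U)+(U-\widehat U)N\big].$$
By (9), the first term in brackets has norm at most $1.3K\tau$. For the other two, $|PA_x|\le2.02K^5$ and $\|N\|_{\rm op}\le2.31K^3$. The total spectral norm is therefore at most $6K^5\tau$. Passing to the Frobenius norm and applying $\operatorname{tf}$ gives
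$$\|\widehat\rho-\rho\|_{\rm op}\le6\sqrt q\,K^5\tau\le5\cdot10^4\sqrt q\,K^{19}\delta\le(4K^3)^{-1}.$$
The caps follow from $1.3+\frac14<2$ and $\frac1{1.3}-\frac14>\frac12$. □

### A.3 Anchors and catalogues

Let $q\ge3$ and $\delta=K^4\chi^2(H+1)\eta/\gamma$. The threshold in Theorem 4.1(1) says exactly that $\delta\le\delta_0$. Since $2\gamma\le\theta_{\max}-\theta_{\min}\le2KH$, we also have $K^3\eta\le\delta$.

**Lemma A.3 (The top eigenvector).** *For a valid anchor, $\|\widehat e-e_0\|\le2\delta\|\widehat e\|$ for some rank-one $e_0\in\mathfrak g$.*

*Proof.* Conjugation by $V$ has condition number at most $\chi^2$ on $\mathfrak g$. It turns $A_h$ into a symmetric operator with eigenvalues $0$ and $\theta_i-\theta_j$. The eigenvalue $\lambda=\theta_{\max}-\theta_{\min}$ is simple, and its eigenvector is a conjugate of a matrix unit. All other eigenvalues are at most $\lambda-\gamma$.

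For $\Delta=\widehat A_{\widehat h}-A_h$,
$$\|\Delta\|\le K^4(H+\eta)\eta+2K\eta\le1.6\,\gamma\delta/\chi^2 .$$
Apply Bauer–Fike to $A_h+c\Delta$ for $0\le c\le1$. By continuity, exactly one eigenvalue of $\widehat A_{\widehat h}$ lies within $1.6\gamma\delta$ of $\lambda$, and it has the largest real part. Nonreal eigenvalues come in conjugate pairs, so it is real. It therefore equals $\widehat\lambda$, and
$$(A_h-\widehat\lambda I)\widehat e=-\Delta\widehat e .$$
Let $\Pi$ be the spectral projection of $A_h$ at $\lambda$. Apply $I-\Pi$ and invert $A_h-\widehat\lambda I$ on its range. This composite operator has norm at most $\chi^2/[\gamma(1-1.6\delta)]$. Hence $\|\widehat e-\Pi\widehat e\|\le2\delta\|\widehat e\|$, and we take $e_0=\Pi\widehat e$. □

With Proposition A.2, this proves Theorem 4.1(1) for $q\ge3$.

For the catalogue, define the residual operator
$$R(e)x=A_e^2x+2B(e,x)e=e^2x-2exe+xe^2+2\operatorname{tr}(ex)e .$$
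It vanishes when $e\in\mathfrak g$ has rank one.

**Lemma A.4 (Testing rank one).** *If $e\in\mathfrak g$ and $\|e\|=1$, then $e$ is within $q\|R(e)\|$ of a traceless matrix of rank at most one.*

*Proof.* Split off the top singular term: $e=\sigma ab^\top+F$, with unit vectors $a,b$, $Fb=0$, $a^\top F=0$ and $\sigma\ge q^{-1/2}$. The last formula for $R(e)x$ vanishes at $x=I$, so
$$R(e)\operatorname{tf}(ba^\top)=\sigma\,(eaa^\top+bb^\top e+2F).$$
Its Frobenius inner product with $F$ is $\sigma(\|Fa\|^2+\|F^\top b\|^2+2\|F\|^2)$. Therefore $\|F\|\le\sqrt q\,\|R(e)\|/2$.

The matrix $\sigma a(b-(a^\top b)a)^\top$ is traceless. Since $\sigma a^\top b=-\operatorname{tr}F$, its distance from $e$ is at most $(1+\sqrt q)\|F\|\le q\|R(e)\|$. □

*Proof of Theorem 4.1(2) for $q\ge3$.* Compute a Euclidean unit vector $\widehat e_j$ from each catalogue entry. Put
$$\widehat R(e)=\widehat A_e^2+2e\,\widehat B(e,\cdot),$$
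and continue the construction from a vector that minimizes $|\widehat R(\widehat e_j)|$ to within $\eta$.

For $\|e\|=1$, (7) gives $\|\widehat R(e)-R(e)\|\le7\delta$. The quadratic map $R$ comes from a bilinear map of norm at most $6$. By Lemma A.3, the valid entry, rescaled to $\|e\|=1$, has $\|R(e)\|\le25\delta$ and hence $\|\widehat R(e)\|\le32\delta$.

The ratios $|\widehat R(e)|/|e|^2$ and $\|\widehat R(e)\|/\|e\|^2$ differ by a factor of at most $K^4$. So the selected vector, after the same rescaling, satisfies
$$\|R(e)\|\le K^4(32K^4\delta+\eta)+7\delta\le40K^8\delta .$$
By Lemma A.4, Proposition A.2 applies with $20qK^8\delta\le\delta_0$ in place of $\delta$. □

### A.4 The case $q=2$

No anchor is needed, so this argument proves parts 1 and 2 together. Put $\delta=K^3\eta\le(40K^6)^{-1}$. The first inequality of (7) gives $\widehat B=B(M\cdot,\cdot)$, where $M$ is $B$-self-adjoint and $\|M-I\|\le1.01\delta$.

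The form $B$ equals the Frobenius product on symmetric matrices and its negative on antisymmetric ones. Thus the Euclidean matrix of $\widehat B$ has signature $(2,1)$, with absolute eigenvalues in $[0.97K^{-2},1.03K^2]$.

Choose an isometry $J:W\to\mathfrak g$ that sends the negative eigenline of $\widehat B$ to the antisymmetric matrices. Output
$$\widehat\rho=\pm J(\widehat B^2)^{1/4}.$$
This map obeys the caps, and $B(\widehat\rho\,\cdot,\widehat\rho\,\cdot)=\widehat B$.

To fix the sign, use the volume form $\omega(x,w,z)=B([x,w],z)$. It equals $\pm\sqrt2$ on Frobenius-orthonormal bases, so it has magnitude at least $\sqrt2K^{-3}$ on the standard basis of $W$. The measured value $\widehat B(\widehat\mu(x,w),z)$ on that basis differs by at most $4K^3\delta$, and therefore has the same sign. Choose $\pm$ so that $\omega$ has this sign on the image of the basis under $\widehat\rho$.

The binomial series defines a $B$-self-adjoint $M^{-1/2}$ within $\delta$ of $I$. Then $\alpha=\widehat\rho M^{-1/2}$ preserves $B$ and orientation. It therefore preserves $\omega$, and hence the bracket. Finally,
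$$\|\widehat\rho-\alpha S\|_{\rm op}\le1.02K^3\delta\le a_*\eta. \qquad\square$$

### A.5 Finite precision and comparison of constants

*Proof of Theorem 4.1(3).* Rational linear solves and characteristic polynomials have polynomial bit cost. All complex roots of a rational polynomial can be approximated to $2^{-b}$ in time polynomial in $b$ and its length (Pan, 2002). A spectral subspace of a symmetric matrix can be approximated in time also polynomial in the inverse relative gap. For example, approximate its projector by a polynomial in the matrix and apply pivoted Gram–Schmidt.

For $q\ge3$, all operators involved have polynomially bounded norm. With $|\widehat e|=1$, both $|\widehat B^{-1}|$ and $|y|$ are at most $2K^2$. The three gaps are as follows.

- The smallest singular value of $\widehat A_{\widehat h}-\widehat\lambda I$ is zero. The next is at least $\gamma/(2K^2\chi^2)$, by restriction to the range of $I-\Pi$ in Lemma A.3.
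- The top gap of $\widehat G$ is at least $|\ell_+|^2-2\xi\ge1/(2K^2)$.
- By (9), $\sigma_q(\widehat P)-\sigma_{q+1}(\widehat P)\ge1/(2K^2)$.

Up to the signs of $\widehat e,v$ and the orthonormal basis chosen for $\widehat U$, each step is therefore Lipschitz with a polynomial constant on a neighbourhood of inverse-polynomial radius. Both signs are covered by the proof, and a change of basis conjugates $\widehat\rho$ orthogonally. There are a fixed number of steps, so polynomially many bits place the result within $\varepsilon_{\rm num}$ of an exact output. For $q=2$, the bounds on the eigenvalues of $\widehat B$ and on $\omega$ give the same conclusion. Weyl's inequality yields the caps $4K^3$.

In a catalogue, run each entry with the precision and time budget that a valid anchor needs, and discard failures. The selection argument uses only the residual of the chosen vector. Invalid entries therefore need no spectral gap, and rounding errors are charged to the selection tolerance $\eta$. □

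**Comparison with the source.** Its constants are defined in its equations (27)–(28). Dropping positive terms from those definitions gives
$$a_1\ge16\sqrt q\,K^7\chi^2(H+1)p_1/\gamma,\qquad \eta_0\le(2K^3a_1)^{-1}.$$

For $q\ge3$, the same definitions give successively $j_1\ge24K^9$, $c_1\ge48K^{11}$, $s_1\ge192K^{13}$ and
$$p_1\ge384\,\big[n(q^2-4)/(2q)\big]^{3/2}K^{24}\ge6600K^{24}.$$
For $q=2$, they give $p_1\ge3K^3/\sqrt2$, and $\gamma\le2KH$ then gives $a_1\ge24K^9$. In both cases
$$2a_*\le a_1,\qquad (4K^3a_*)^{-1}\ge\eta_0 .$$

The source's catalogue bound has factor at least $64qK^{24}a_1$ and threshold at most $(256q^2K^{15}a_1)^{-1}$. Theorem 4.1(2) improves both. Thus Theorem 4.1 gives every guarantee of the source's Theorem 4.2 with its original constants.
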